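# Exact convergence rate of the Heavy-ball method with time-varying step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghadimi, Feyzmahdavian and Johansson proved that the Heavy-ball method with momentum $k/(k+2)$ and step-size $\alpha_0/(k+2)$ converges at rate $\mathcal O(1/k)$ on $L$-smooth convex functions when $a=\alpha_0L\le1$. On quadratics, the same iteration converges for every $\alpha_0$. We determine its worst-case error, up to constant factors, for every $\alpha_0$. The restriction $a\le1$ is necessary for the rate $\mathcal O(1/k)$, but convergence is guaranteed precisely when $a<12$. In between, the worst-case error is $\Theta(k^{-p})$ with $p=\sqrt{24a^2+12a}-5a$. For objectives with a Lipschitz-continuous Hessian, convergence is guaranteed precisely when $a\le9+4\sqrt5$. The results extend to strongly convex objectives and to momentum $k/(k+r)$ with $r\ge2$.

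## 1 Introduction

The Heavy-ball method of Polyak [1] adds a multiple of the previous displacement to the gradient step. Its worst-case behaviour with constant parameters is now well understood. Lessard et al. [2] found a strongly convex function on which Polyak's tuning cycles, and Goujaud et al. [3] used planar cycles to rule out acceleration for all constant tunings. Pasechnyuk-Vilensky and Takáč [4] characterized the convergent tunings, and Hernanz [5] found the best achievable rate to first order in the inverse condition number.

For convex problems, Ghadimi, Feyzmahdavian and Johansson [6] proposed the momentum $k/(k+2)$ together with the step-size $\alpha_0/(k+2)$. They proved an $\mathcal O(1/k)$ rate for the last iterate when $\alpha_0\le1/L$. This iteration is also known as primal averaging [7, 8], and it is an endpoint of the Schedule-Free family [9]. Pedregosa and Scieur [10] derived it as the average-case optimal method for quadratics with exponentially distributed eigenvalues, a model in which $L$ is unbounded. Sebbouh et al. [11] proved an $o(1/k)$ rate on each fixed objective for the variant with $k+5$ in place of $k+2$, again with $\alpha_0<1/L$.

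These results suggest a question. The step-sizes tend to zero, and on quadratics no relation between $\alpha_0$ and $L$ is needed. *Is the condition $\alpha_0\le1/L$ needed at all, and what happens when it fails?* To our knowledge this has not been studied. The constant-parameter theory does not apply. The lower bound of Ma and Zhang [12] for general schedules decays faster than $1/k$, so it does not decide the question either.

We answer it by computing the exact polynomial order of the worst-case error for every $\alpha_0$. There are three thresholds.

- The rate $\mathcal O(1/k)$ is lost as soon as $\alpha_0L>1$.
- Convergence is lost at $\alpha_0L=12$.
- If the Hessian is Lipschitz continuous, convergence is lost only when $\alpha_0L>9+4\sqrt5\approx17.94$.

Each failure occurs on a fixed function in finite dimension, with the method started in the usual way.

Our upper bound combines the interpolation inequalities of [13] with an energy of the type used for subcritical Nesterov momentum [14, 15]. Our lower bound starts from the rotating trajectories of [3, 4, 5, 16]. Those trajectories are self-similar, whereas here the angle per step tends to zero and successive turns crowd together. The new step is to separate the turns by letting the plane of rotation drift. To keep the dimension finite, we let it drift along a lacunary curve in the style of Assouad [17].

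Section 2 fixes the setting and defines the exponent. Section 3 proves the upper bound and Section 4 the matching lower bound. Section 5 treats Lipschitz-continuous Hessians, and Section 6 concludes.

### 1.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of a real Hilbert space $H$. The complexification $H\oplus iH$ is regarded as a real Hilbert space. The letters $c,C$ denote positive constants that may change from line to line. They never depend on iteration indices, and neither do the constants in $\mathcal O(\cdot)$.

## 2 Background

We minimize a function $f:\mathbb R^n\to\mathbb R$ that has a minimizer $x^\star$, and write $f^\star=f(x^\star)$.

**Definition 1.** For $0\le\mu<L$, the class $\mathcal S^{1,1}_{\mu,L}$ consists of the functions $f$ such that $\nabla f$ is $L$-Lipschitz and $f-\frac\mu2\|\cdot\|^2$ is convex. We write $\mathcal F^{1,1}_L=\mathcal S^{1,1}_{0,L}$.

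For $\alpha_0>0$ and $r\ge2$, consider the iteration
$$
x_{k+1}=x_k-\frac{\alpha_0}{k+r}\nabla f(x_k)+\frac{k}{k+r}(x_k-x_{k-1}),\qquad k\ge0. \tag{1}
$$
The momentum term vanishes at $k=0$, so $x_0$ determines the whole sequence. The worst-case error is
$$
\mathcal E_T=\sup\frac{f(x_T)-f^\star}{\|x_0-x^\star\|^2},
$$
where the supremum is over all dimensions, all $f\in\mathcal S^{1,1}_{\mu,L}$ and all $x_0\ne x^\star$. Theorem 2 of [6] states that
$$
\mathcal E_T\le\frac1{2\alpha_0(T+1)}\qquad\text{if } r=2\text{ and }\alpha_0L\le1. \tag{2}
$$

To define the exponent, let
$$
m(\lambda)=\frac{(\lambda-\mu)(L-\lambda)}{L-\mu},\qquad 
\Phi(q)=2q+\max_{\lambda\in[\mu,L]}\Big(\alpha_0\,m(\lambda)+|q|\frac{m(\lambda)}{\lambda}\Big).
$$
For $\mu=0$, the ratio $m(\lambda)/\lambda$ is read as $1-\lambda/L$. Since this ratio always lies in $[0,1]$, the function $\Phi$ is a continuous increasing bijection of $\mathbb R$.

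**Definition 2.** Let $\hat p$ solve $\Phi(\hat p)=2r-1$. The exponent of (1) is $p=\hat p$ if $\mu>0$, and $p=\min\{1,\hat p\}$ if $\mu=0$.

Because $\Phi(0)=\alpha_0(L-\mu)/4$, the exponent $p$ has the sign of $8r-4-\alpha_0(L-\mu)$.

**Normalization.** Replacing $f$ by $\alpha_0f$ and translating, we assume in all lemmas and proofs that $\alpha_0=1$, $x^\star=0$ and $f^\star=0$. With $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $v_k=x_k-x_{k-1}$, iteration (1) becomes
$$
(k+r)v_{k+1}=kv_k-g_k. \tag{3}
$$

We use the interpolation theorem in a symmetric form. For a family of triples $(x_k,g_k,f_k)$, put
$$
Q(x,g)=\frac{\langle g-\mu x,\,Lx-g\rangle}{L-\mu},\qquad Q_k=Q(x_k,g_k),\qquad Q_{jk}=Q(x_k-x_j,\,g_k-g_j),
$$
$$
D_{jk}=2f_k-2f_j-\langle g_j+g_k,\,x_k-x_j\rangle .
$$
By [13, Theorem 4], a finite family in $\mathbb R^n$ consists of points, gradients and values of some $f\in\mathcal S^{1,1}_{\mu,L}$ if and only if
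$$
|D_{jk}|\le Q_{jk}\quad\text{for all }j,k. \tag{4}
$$
Our families always include the triple $(0,0,0)$, indexed by $\star$. For the pair $(\star,k)$, condition (4) reads
$$
|2f_k-\langle g_k,x_k\rangle|\le Q_k. \tag{5}
$$
The criterion extends to countable families in $\mathbb R^n$. Indeed, the interpolants of finite subfamilies have $L$-Lipschitz gradients and vanish to first order at $0$, so the Arzelà–Ascoli theorem applies.

## 3 Global analysis for the classes $\mathcal F^{1,1}_L$ and $\mathcal S^{1,1}_{\mu,L}$

Fix $\lambda_0>0$. Let $\ell(\lambda)=c_0+c_1\lambda$ be the tangent of $m(\lambda)/\lambda$ at $\lambda_0$, so that
$$
c_0=\frac{L+\mu-2\mu L/\lambda_0}{L-\mu},\qquad c_1=\frac{\mu L/\lambda_0^2-1}{L-\mu}.
$$
For $\mu=0$ this is $\ell(\lambda)=1-\lambda/L$. Expanding the square gives
$$
c_0\langle g,x\rangle+c_1\|g\|^2-Q(x,g)=\frac{\mu L}{L-\mu}\Big\|x-\frac g{\lambda_0}\Big\|^2\ge0. \tag{6}
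$$

For $q\in\mathbb R$ and $k\ge1$, set $\gamma=q+|q|c_0$ and
$$
E_k=2f_k+k\|v_k\|^2,\qquad G_k=\langle x_k,v_k\rangle+\frac{r-q}{2k}\|x_k\|^2,
$$
$$
V_k=E_k+(|q|c_1-1)\langle g_k,v_k\rangle+\gamma G_k,\qquad N_k=E_k+\frac{|\gamma|}{k}\|x_k\|^2 .
$$
Finally, choose $\lambda_k\in[\mu,L]$ such that $\langle g_{k+1}-g_k,v_{k+1}\rangle=\lambda_k\|v_{k+1}\|^2$.

**Lemma 1.** *Let $f\in\mathcal S^{1,1}_{\mu,L}$, and assume $q\le1$ if $\mu=0$. Define*
$$
R_k=D_{k,k+1}+\big(1-2r+2q+|q|\ell(\lambda_k)\big)\|v_{k+1}\|^2 .
$$

*(a) For all $k\ge1$, we have $V_{k+1}\le(1-q/k)V_k+R_k+Ck^{-3/2}N_k$.*

*(b) Suppose that $\mu>0$ or $2q<r$, and that $R_k\le0$ for all $k\ge k_0$. Then $N_k\le Ck^{-q}\|x_0\|^2$ for all $k\ge1$.*

*The constants depend only on $\mu,L,r,q,\lambda_0$ and, in (b), on $k_0$.*

*Proof.* (a) Write $v=v_{k+1}$, and let $\approx$ denote equality up to $\mathcal O(k^{-3/2}E_k)$. From $\|g_k\|^2\le2Lf_k$ and (3),
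$$
\|g_k\|=\mathcal O(\sqrt{E_k}),\qquad \|v_k\|+\|v\|=\mathcal O(\sqrt{E_k/k}),\qquad v_k=v+\frac{g_k+rv}{k}.
$$
These relations and the definition of $D_{k,k+1}$ give
$$
\begin{aligned}
k\|v_k\|^2&\approx(k+2r)\|v\|^2+2\langle g_k,v\rangle+\|g_k\|^2/k,\\
2f_{k+1}-2f_k&=D_{k,k+1}+2\langle g_k,v\rangle+\lambda_k\|v\|^2 .
\end{aligned}
$$
With the notation $\partial X_k=X_{k+1}-(1-q/k)X_k$, we obtain
$$
\begin{aligned}
\partial E_k&\approx D_{k,k+1}+(1-2r+q+\lambda_k)\|v\|^2+\frac{2qf_k-\|g_k\|^2}{k},\\
\partial\langle g_k,v_k\rangle&\approx\lambda_k\|v\|^2-\frac{\|g_k\|^2}{k},\\
\partial G_k&=\|v\|^2-\frac{\langle g_k,x_k\rangle}{k}+\frac{(r-q)(q-1)}{2k^2}\|x_k\|^2+\mathcal O\Big(k^{-3/2}\Big(E_k+\frac{\|x_k\|^2}k\Big)\Big).
\end{aligned}
$$
In the last line, the two terms of $G_k$ contribute $\mp\frac{r-q}{k}\langle x_k,v\rangle$, and these contributions cancel. Adding the three lines with weights $1$, $|q|c_1-1$ and $\gamma$ yields
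$$
\partial V_k=R_k+\frac{2qf_k-\gamma\langle g_k,x_k\rangle-|q|c_1\|g_k\|^2}{k}+\frac{\gamma(r-q)(q-1)}{2k^2}\|x_k\|^2+\mathcal O(k^{-3/2}N_k).
$$
The second term is nonpositive by (5) and (6). If $\mu=0$, then $\gamma=q+|q|\ge0$ and the third term is nonpositive. If $\mu>0$, then $\|x_k\|^2\le E_k/\mu$ and the third term is $\mathcal O(k^{-2}E_k)$. This proves (a).

(b) If $\mu>0$, or if $\mu=0$ and $q\le0$, then $V_k=(1+\mathcal O(k^{-1/2}))N_k$. If $\mu=0$ and $q>0$, then
$$
V_k=2f_k+\frac1k\|kv_k+qx_k\|^2+\frac{q(r-2q)}{k}\|x_k\|^2+\mathcal O(k^{-1/2}E_k). \tag{7}
$$
Under the hypotheses of (b), it follows that $cN_k\le V_k\le CN_k$ for all $k\ge k_1$, where $k_1\ge k_0$ depends only on the listed parameters. Part (a) now gives
$$
V_{k+1}\le(1-q/k+Ck^{-3/2})V_k,\qquad k\ge k_1,
$$
and hence $N_k\le Ck^{-q}N_{k_1}$. Since $\|g_k\|\le L\|x_k\|$, we also have $N_k\le C\|x_0\|^2$ for $k\le k_1$. ∎

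**Theorem 1.** *For all $0\le\mu<L$, $\alpha_0>0$ and $r\ge2$, there is $C$ such that $\mathcal E_T\le CT^{-p}$ for all $T\ge1$.*

*Proof.* The Cauchy–Schwarz inequality gives $\|g_{k+1}-g_k\|\ge\lambda_k\|v_{k+1}\|$. By (4),
$$
D_{k,k+1}\le Q_{k,k+1}\le m(\lambda_k)\|v_{k+1}\|^2 .
$$
For $q=p$ we therefore have $R_k\le\Psi(\lambda_k)\|v_{k+1}\|^2$, where
$$
\Psi(\lambda)=m(\lambda)+|p|\ell(\lambda)+2p+1-2r .
$$

Suppose first that $\mu>0$ or $p<1$, so that $\Phi(p)=2r-1$. The maximum in $\Phi(p)$ is then attained at an interior point $\lambda_*\in(\mu,L)$. Indeed, the maximized function is positive in the interior and vanishes at every nonzero endpoint, while a maximum at $\lambda=\mu=0$ would give $2r-1=2p+|p|<3$.

Take $\lambda_0=\lambda_*$. The quadratic $\Psi$ satisfies $\Psi(\lambda_*)=\Psi'(\lambda_*)=0$, so
$$
\Psi(\lambda)=-\frac{(\lambda-\lambda_*)^2}{L-\mu}\le0. \tag{8}
$$
Lemma 1(b) gives the claim.

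Now let $\mu=0$ and $p=1$. On $[0,L]$ we have $\Psi\le\Phi(1)+1-2r\le0$, so Lemma 1(b) applies when $r>2$. When $r=2$, the inequality $\Phi(1)\le3$ says that $(1-\lambda/L)(1+\lambda)\le1$ on $[0,L]$. This forces $L\le1$, and (2) applies. ∎

The constant $8r-4$ has a simple origin. In one step, damping removes $(2r-1)\|v_{k+1}\|^2$ from the energy, while the error $D_{k,k+1}$ of the trapezoidal rule can add up to $\frac14(L-\mu)\|v_{k+1}\|^2$. For constant parameters with momentum $\beta$ near one, the critical value of $\alpha L/(1-\beta)$ is about $8$ [5]. Freezing the coefficients of (1) would thus predict the threshold $8r$. The correction $-4$ comes from the growth of the factor $k$ in the kinetic energy.

## 4 Lower bounds for the classes $\mathcal F^{1,1}_L$ and $\mathcal S^{1,1}_{\mu,L}$

We construct iterates that rotate in a slowly moving plane. The motion of the plane is described by a curve of the following kind.

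**Definition 3.** Let $M>0$ and $\Lambda\ge2$. A smooth curve $\xi:[1,\infty)\to H$ of unit vectors is *$(M,\Lambda)$-admissible* if:

1. $\langle\xi(s),\xi(t)\rangle\ge0$ for all $s,t$;
2. $\|\xi^{(l)}(t)\|\le Ct^{-7l/10}$ for $l=1,2,3$;
3. for all large $s$, we have $\langle\xi(s),\xi(t)\rangle\le(s/t)^M$ whenever $s^{-11/20}\le\log(t/s)\le\log\Lambda$.

**Lemma 2.** *Let $M>0$ and $\Lambda\ge2$.*

*(a) There is an $(M,\Lambda)$-admissible curve in $L^2(\mathbb R)$ such that $\xi(s)\perp\xi(t)$ whenever $t^{3/10}-s^{3/10}\ge1$.*

*(b) There is an $(M,\Lambda)$-admissible curve in a finite-dimensional space.*

*Proof.* Let $u=\log(t/s)$ lie in the range of property 3, with $s$ large.

(a) Take a smooth $\psi\ge0$ supported in $[0,1]$ with unit $L^2$ norm, and let $\xi(t)=\psi(\cdot-t^{3/10})$. Properties 1 and 2 and the orthogonality are immediate.

The autocorrelation of $\psi$ at lag $z$ equals $1-\frac12\|\psi'\|^2z^2+o(z^2)$ near $0$. It is less than $1$ for $z\neq0$ and vanishes for $|z|\ge1$, so it is at most $e^{-cz^2}$. For $z=t^{3/10}-s^{3/10}$ we have $z^2\ge0.09\,s^{3/5}u^2\ge0.09\,s^{1/20}u$, which gives property 3.

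(b) Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For an integer $J$ and $\omega_n=2^n/\log\Lambda$, define
$$
w(t)=\sum_{n\ge0}\omega_n^{-1/12}\,\chi(\omega_nt^{-3/10})\,e^{i\omega_n\log t}\,\mathbf e_{n\bmod J}\in\mathbb C^J ,
$$
where $\mathbf e_0,\dots,\mathbf e_{J-1}$ is the standard basis. Only terms with $\omega_n\le2t^{3/10}$ are nonzero, and $\sum_n\omega_n^{-1/12}<\infty$. Hence $w$ is bounded and satisfies the derivative bounds of property 2.

Let $n$ be the largest index with $\omega_n\le\min\{1/u,\,s^{3/10}\}$, and put $X=\omega_n^{11/12}u$. We examine coordinate $n\bmod J$ of $w(t)-w(s)$.

- Term $n$ contributes at least $X/2$ in modulus.
- Term $n-lJ$, for $l\ge1$, contributes at most $2^{-11lJ/12}X$.
- If $2\omega_n>1/u$, term $n+lJ$ contributes at most $2\omega_{n+lJ}^{-1/12}\le4\cdot2^{-lJ/12}X$. Otherwise $2\omega_n>s^{3/10}$, and this term vanishes at both $s$ and $t$ provided that $2^{J-2}\ge\Lambda^{3/10}$.

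Fix $J$ large enough. Then $\|w(t)-w(s)\|\ge X/4$, and so
$$
\|w(t)-w(s)\|^2\ge c\,u\min\{u^{-5/6},\,s^{11/20}u\}\ge cu .
$$
The unit vectors $\zeta=(1,w)/\sqrt{1+\|w\|^2}\in\mathbb R^{2J+1}$ satisfy
$$
1-\langle\zeta(s),\zeta(t)\rangle^2\ge\frac{\|w(t)-w(s)\|^2}{(1+\|w(s)\|^2)(1+\|w(t)\|^2)}\ge cu .
$$
Let $\xi=\zeta^{\otimes2N}$. Its inner products $\langle\zeta(s),\zeta(t)\rangle^{2N}$ are always nonnegative, and they are at most $e^{-cNu}$ in the range of property 3. Property 2 follows from the chain rule. It remains to choose $N\ge M/c$. ∎

We now define the trajectory. Fix $\lambda\in(\mu,L)$ and write $m=m(\lambda)$, noting that $0<m<\lambda$. Given $\sigma\in[-1,1]$, define $q$ by
$$
\Big(2+\frac{\sigma m}{\lambda}\Big)q=2r-1-m. \tag{9}
$$
Let $\xi$ be $(M,\Lambda)$-admissible with $M=|q|+1$. Put $\delta=1/40$ and
$$
\rho(t)=t^{-q}\exp(t^{-\delta}/\delta),\qquad y(t)=\sqrt{\rho(t)}\,\xi(t),\qquad \tau(t)=2\sqrt{\lambda t}.
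$$
Thus $t\rho'/\rho=-q-t^{-\delta}$. Values at integers are denoted by subscripts. In $H\oplus iH$, set $x_0=0$ and
$$
x_k=e^{i\tau_k}y_k\ \ (k\ge1),\qquad g_k=kv_k-(k+r)v_{k+1},\qquad 2f_k=\langle g_k,x_k\rangle+\sigma Q_k. \tag{10}
$$
These triples satisfy (3) by construction. Writing $e_k=g_k-\lambda x_k$, we have
$$
D_{jk}=\sigma(Q_k-Q_j)+\langle e_k,x_j\rangle-\langle e_j,x_k\rangle. \tag{11}
$$
We will also use the identity
$$
Q(x,\lambda x+e)=m\|x\|^2+m'(\lambda)\langle x,e\rangle-\frac{\|e\|^2}{L-\mu}. \tag{12}
$$

**Lemma 3.** *The triples (10) satisfy $\|e_k\|\le Ck^{-1/5}\sqrt{\rho_k}$. Moreover, for all large $j$ and all $k$ with $j<k\le\Lambda j$,*
$$
\|x_k-x_j\|^2\ge c\rho_j\log(k/j)\qquad\text{and}\qquad|D_{jk}|\le Q_{jk}.
$$

*Proof.* **Step 1: the gradients.** Let $\theta_k=\sqrt{\lambda/k}$ and
$$
\theta_\pm=|\tau_{k\pm1}-\tau_k|=\theta_k\Big(1\mp\frac1{4k}+\mathcal O(k^{-2})\Big).
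$$
For $k\ge2$, substitution in (10) gives $e_k=e^{i\tau_k}Z_k$, where
$$
Z_k=U_ky_k+W_k(y_{k+1}-y_k)-ke^{-i\theta_-}(y_{k+1}-2y_k+y_{k-1}),
$$
$$
\begin{aligned}
U_k&=(k+r)(1-e^{i\theta_+})+k(1-e^{-i\theta_-})-\lambda=-i(r-\tfrac12)\theta_k+\mathcal O(k^{-1}),\\
W_k&=ke^{-i\theta_-}-(k+r)e^{i\theta_+}=-2ik\theta_k+\mathcal O(1).
\end{aligned}
$$
Write $Z_k=A_k-iB_k$ with $A_k,B_k\in H$. The real parts of the three scalar coefficients in $Z_k$ are $\mathcal O(k^{-1})$, $\mathcal O(1)$ and $\mathcal O(k)$. Their imaginary parts are $\mathcal O(k^{-1/2})$, $\mathcal O(k^{1/2})$ and $\mathcal O(k^{1/2})$. Each is a convergent Laurent series in $k^{-1/2}$, so taking a difference in $k$ gains a factor $k^{-1}$.

Since $\|y^{(l)}(t)\|\le Ct^{-7l/10}\sqrt{\rho(t)}$ for $l\le3$, it follows that
$$
\begin{aligned}
\|A_k\|&\le Ck^{-2/5}\sqrt{\rho_k},&\qquad\|A_{k+1}-A_k\|&\le Ck^{-11/10}\sqrt{\rho_k},\\
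\|B_k\|&\le Ck^{-1/5}\sqrt{\rho_k},&\qquad\|B_{k+1}-B_k\|&\le Ck^{-9/10}\sqrt{\rho_k}.
\end{aligned} \tag{13}
$$
This proves the bound on $e_k$. We also have
$$
B_k=\theta_k\big((r-\tfrac12)y_k+2ky'(k)\big)+\mathcal O(k^{-7/10}\sqrt{\rho_k}).
$$
Using $2\langle y',y\rangle=\rho'$, we get
$$
\langle B_k,y_k\rangle=\theta_k\rho_k\big(r-\tfrac12-q-k^{-\delta}+\mathcal O(k^{-1/5})\big). \tag{14}
$$

**Step 2: the distances.** Let $j<k\le\Lambda j$, and put
$$
d=k-j,\qquad u=\log(k/j),\qquad\phi=\tau_k-\tau_j,\qquad S=\|x_k-x_j\|^2 .
$$
Up to constant factors, $u$ equals $d/j$ and $\rho_k$ equals $\rho_j$. We have
$$
S=\|y_k-y_j\|^2+2(1-\cos\phi)\langle y_j,y_k\rangle .
$$
Property 1 and the triangle inequality therefore give
$$
\|y_k-y_j\|\le\sqrt S,\qquad |e^{i\phi}-1|\sqrt{\rho_j}\le2\sqrt S. \tag{15}
$$

Call the pair *short* if $u<j^{-11/20}$, and *long* otherwise. For a short pair,
$$
\phi=d\theta_j(1+\mathcal O(u))=\mathcal O(j^{-1/20}),\qquad \|y_k-y_j\|\le Cj^{-1/5}\phi\sqrt{\rho_j}.
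$$
Hence
$$
S=\rho_j\frac{\lambda d^2}{j}\big(1+\mathcal O(j^{-1/10})\big). \tag{16}
$$
For a long pair, property 3 and $|\log(\rho_k/\rho_j)|\le Mu$ give
$$
S\ge\rho_j+\rho_k-2\min\{\rho_j,\rho_k\}e^{-Mu/2}\ge|\rho_k-\rho_j|+c\rho_ju. \tag{17}
$$
In both cases $S\ge c\rho_ju$, as claimed.

**Step 3: the leading terms.** By (13) and $\min\{s,t\}\le\sqrt{st}$,
$$
\|Z_k-Z_j\|\le C\sqrt{\rho_j}\min\{j^{-1/5},\,dj^{-9/10}\}\le Cj^{-1/20}\sqrt{\rho_ju}\le Cj^{-1/20}\sqrt S. \tag{18}
$$
Together with (15), this gives $\|e_k-e_j\|\le Cj^{-1/20}\sqrt S$. By (12),
$$
Q_{jk}=\big(m+\mathcal O(j^{-1/20})\big)S. \tag{19}
$$
Next,
$$
Q_k-m\rho_k=m'(\lambda)\langle A_k,y_k\rangle-\frac{\|A_k\|^2+\|B_k\|^2}{L-\mu}.
$$
By (13), this quantity changes by $\mathcal O(k^{-11/10}\rho_k)$ per step. Therefore
$$
Q_k-Q_j=m(\rho_k-\rho_j)+\mathcal O(j^{-1/10}S).
$$
The remaining part of (11) is
$$
\begin{aligned}
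\langle e_k,x_j\rangle-\langle e_j,x_k\rangle={}&\cos\phi\,\big(\langle A_k-A_j,y_j\rangle-\langle A_j,y_k-y_j\rangle\big)\\
&+\sin\phi\,\big(\langle B_j,y_j\rangle+\langle B_k,y_k\rangle-\langle B_k-B_j,\,y_k-y_j\rangle\big).
\end{aligned}
$$
The cosine term is $\mathcal O(dj^{-11/10}\rho_j)=\mathcal O(j^{-1/10}S)$. The last inner product is $\mathcal O(j^{-1/20}S)$ by (15) and (18). Thus
$$
D_{jk}=\sigma m(\rho_k-\rho_j)+\sin\phi\,\big(\langle B_j,y_j\rangle+\langle B_k,y_k\rangle\big)+\mathcal O(j^{-1/20}S). \tag{20}
$$

**Step 4: short pairs.** Here
$$
\rho_k-\rho_j=-\rho_j\frac dj\big(q+j^{-\delta}+\mathcal O(u)\big),\qquad \sin\phi=d\theta_j\big(1+\mathcal O(j^{-1/10})\big).
$$
Inserting (14) into (20), and using (9) and (16), we obtain
$$
D_{jk}=\frac Sd\Big(m-\Big(2+\frac{\sigma m}\lambda\Big)j^{-\delta}\Big)+\mathcal O(j^{-1/20}S).
$$
Since $d\ge1$ and $1\le2+\sigma m/\lambda\le3$, we have $|D_{jk}|\le(m-j^{-\delta}+Cj^{-1/20})S$ for large $j$. As $\delta<1/20$, comparison with (19) gives $|D_{jk}|\le Q_{jk}$.

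**Step 5: long pairs.** Since $|\rho_k-\rho_j|\le C\rho_ju$, inequality (17) implies $|\rho_k-\rho_j|\le(1-c)S$. By (14) and (15), the sine term in (20) is at most
$$
Cj^{-1/2}\sqrt{\rho_jS}\le C(ju)^{-1/2}S\le Cj^{-9/40}S
$$
in modulus. Hence $|D_{jk}|\le((1-c)m+Cj^{-1/20})S\le Q_{jk}$ for large $j$. ∎

**Theorem 2.** *Let $0\le\mu<L$, $\alpha_0>0$ and $r\ge2$.*

*(a) There is $c>0$ such that $\mathcal E_T\ge cT^{-p}$ for all $T\ge1$.*

*(b) Assume that $\mu>0$ or $p<1$, and let $\varepsilon>0$. There are a dimension $n$, a function $f\in\mathcal S^{1,1}_{\mu,L}$ on $\mathbb R^n$, a point $x_0$ and $c>0$ such that*
$$
f(x_k)-f^\star\ge ck^{-p-\varepsilon}\qquad\text{for all }k\ge1 .
$$
*If $p=0$, this also holds with $\varepsilon=0$.*

*Proof.* Suppose first that $\mu=0$ and $p=1$. Take $f(x)=\nu x^2/2$ with $\nu=\min\{L,1\}/T$, and $x_0=1$. Induction in (3) gives $-\nu/r\le v_k\le0$ and $\frac12\le x_k\le1$ for $1\le k\le T$. Hence $f(x_T)\ge\nu/8$, which proves (a) in this case.

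In all other cases we use the triples (10) with $\lambda=\lambda_*$ from the proof of Theorem 1. Since $\Phi(p)=2r-1$, the choice $\sigma=\operatorname{sign}p$ gives $q=p$ in (9). For any $\sigma$, Lemma 3 and (12) give
$$
Q_k=\big(m+\mathcal O(k^{-1/5})\big)\rho_k,\qquad 2f_k=(\lambda+\sigma m+o(1))\rho_k\ge ck^{-q} \tag{21}
$$
for large $k$. In particular, (5) holds for large $k$. We first arrange that, for some $K$:

- **(I)** condition (4) holds for all pairs in $\{\star,K,K+1,\dots\}$;
- **(II)** for each $j<K$, the defect $|D_{jk}|-Q_{jk}$ is bounded above uniformly in $k$.

By Lemma 3, only pairs with $k>\Lambda j$ remain to be checked in (I).

*The choice for (a).* Take $\sigma=\operatorname{sign}p$, $\Lambda=2$ and the curve of Lemma 2(a). If $k$ is large and $k>2j$, then $x_j,g_j$ are orthogonal to $x_k,g_k$. Thus $Q_{jk}=Q_j+Q_k$ and $D_{jk}=\sigma(Q_k-Q_j)$. Since $Q_k>0$ for large $k$, both (I) and (II) follow.

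*The choice for (b).* Take $\sigma=(1-\eta)\operatorname{sign}p$, with $\eta\in(0,1)$ so small that $q\le p+\varepsilon$. Then $q$ has the sign of $p$. Use the curve of Lemma 2(b), with $\Lambda$ chosen below. For $k>\Lambda j$ and $\bar\rho=\max\{\rho_j,\rho_k\}$, identities (11) and (12) give
$$
|D_{jk}|\le(|\sigma|m+Cj^{-1/5})\bar\rho,\qquad Q_{jk}\ge m(\sqrt{\rho_j}-\sqrt{\rho_k})^2-Cj^{-1/5}\bar\rho .
$$

If $p\ne0$, then $\min\{\rho_j,\rho_k\}\le2\Lambda^{-|q|}\bar\rho$ for large $j$. We choose $\Lambda$ so large that this implies
$$
(\sqrt{\rho_j}-\sqrt{\rho_k})^2\ge(1-\eta/2)\bar\rho. \tag{22}
$$
If $p=0$, then $\sigma=q=0$ and we take $\Lambda=2$. Now $\log(\rho_j/\rho_k)\ge cj^{-\delta}$, so $(\sqrt{\rho_j}-\sqrt{\rho_k})^2\ge cj^{-1/20}\bar\rho$. In either case (I) holds.

If $q\ge0$, all triples are bounded, which gives (II). If $q<0$, then for fixed $j$ the defect equals $-(\eta m+o(1))\rho_k$ as $k\to\infty$, and (II) holds again.

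*The first $K$ iterates.* We remove the remaining defects by appending one quadratic coordinate, a device taken from [4]. Let $P_k(\nu)$ be the iterates of (3) for $\nu x^2/2$ started at $1$, and put $P_\star=0$.

The polynomial $P_k$ has degree exactly $k$. We can therefore choose $\nu\in(\mu,L)$, outside a countable set, such that the numbers $P_k(\nu)$ are distinct and nonzero. Moreover, $P_k(\nu)\to0$. This follows from Theorem 1 applied to a narrow interval of curvatures around $\nu$, for which the exponent is positive. Consequently,
$$
\inf\big\{|P_j(\nu)-P_k(\nu)|:\ 0\le j<K,\ k\ne j\big\}>0,
$$
where $k=\star$ is allowed.

For $\Gamma>0$, append the coordinate $\Gamma P_k(\nu)$ to $x_k$ and $\nu\Gamma P_k(\nu)$ to $g_k$, and add $\frac\nu2\Gamma^2P_k(\nu)^2$ to $f_k$. This preserves (3) and every $D_{jk}$. It increases $Q_{jk}$ by $m(\nu)\Gamma^2(P_j(\nu)-P_k(\nu))^2$. By (I) and (II), condition (4) holds for all pairs once $\Gamma$ is large.

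The new initial point has norm $\Gamma$. Every $f_k$ is positive, because (5) holds and $g_k\ne0$. Together with (21), this gives $f_k\ge ck^{-q}$ for all $k\ge1$.

For (a), interpolate the triples indexed by $\star,0,\dots,T$ in the span of $x_0,\dots,x_{T+1}$. For (b), interpolate the whole family, which lies in a finite-dimensional space. By (3), the method reproduces the interpolated points $x_k$. ∎

Theorems 1 and 2 show that $\mathcal E_T=\Theta(T^{-p})$. They also show that $f(x_k)\to f^\star$ for every $f\in\mathcal S^{1,1}_{\mu,L}$ and every $x_0$ if and only if
$$
\alpha_0(L-\mu)<8r-4 .
$$
For the setting of [6], the exponent is explicit.

**Corollary 1.** *Let $r=2$, $\mu=0$ and $a=\alpha_0L$. Then $\mathcal E_T=\Theta(T^{-p})$, where*
$$
p=\begin{cases}1,&0<a\le1,\\[2pt] \sqrt{24a^2+12a}-5a,&1\le a\le12,\\[2pt] \sqrt{8a^2+12a}-3a,&a\ge12 .\end{cases}
$$
*For each $a>1$ there are $f\in\mathcal F^{1,1}_L$ and $x_0$ with $k\,(f(x_k)-f^\star)\to\infty$. They can be chosen so that $\inf_kf(x_k)>f^\star$ if $a=12$, and so that $f(x_k)\to\infty$ if $a>12$.*

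*Proof.* With $s=\lambda/L$, we have $\Phi(q)=2q+\max_{0\le s\le1}(1-s)(as+|q|)$. The maximum equals $|q|$ if $a\le|q|$, and $(a+|q|)^2/(4a)$ otherwise. Solve $\Phi(\hat p)=3$ and apply Theorems 1 and 2. ∎

For example, $a=2,4,8$ give $p\approx0.954,\ 0.785,\ 0.398$.

For general $r\ge2$, the same formula for $\Phi$ shows that the rate $\mathcal O(1/k)$ holds on $\mathcal F^{1,1}_L$ if and only if
$$
\alpha_0L\le\big(\sqrt{2r-3}+\sqrt{2r-4}\big)^2 .
$$
The restriction in [6] is therefore sharp. For the choice $r=5$ of [11], by contrast, the rate $\mathcal O(1/k)$ persists up to $\alpha_0L=13+2\sqrt{42}\approx25.96$.

## 5 Global analysis for objectives with Lipschitz-continuous Hessian

A Lipschitz-continuous Hessian makes $D_{k,k+1}$ negligible on short steps. The worst-case steps have length of order $k^{-(p+1)/2}$, so the relevant threshold becomes $p=-1$. By Definition 2, $p\ge-1$ is equivalent to
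$$
\max_{\lambda\in[\mu,L]}\Big(\alpha_0m(\lambda)+\frac{m(\lambda)}\lambda\Big)\le2r+1. \tag{23}
$$
For $\mu=0$ this reads $\alpha_0L\le(\sqrt{2r+1}+\sqrt{2r})^2$. When $r=2$, the right-hand side is $9+4\sqrt5$.

**Theorem 3.** *(a) Assume (23). If $f\in\mathcal S^{1,1}_{\mu,L}$ has a Lipschitz-continuous Hessian, then $f(x_k)-f^\star=\mathcal O(1/k)$ for every $x_0$. The constant may depend on $f$ and $x_0$.*

*(b) If (23) fails, there are $f\in\mathcal S^{1,1}_{\mu,L}$ and $x_0$ such that $f(x_k)\to\infty$. The function can be chosen infinitely differentiable, with each derivative of order at least two bounded.*

*Proof.* (a) The left-hand side of (23) is continuous in $L$ and tends to infinity with $L$. After enlarging $L$, we may assume that $p=-1$. The proof of Theorem 1 then gives $N_k=\mathcal O(k)$, so the steps $v_k$ are bounded.

We first show that $v_k\to0$. If $v=v_{k+1}$ is zero, then $R_k=0$. Otherwise define
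$$
h_k(t)=\frac{\langle\nabla^2f(x_k+tv)v,\,v\rangle}{\|v\|^2},\qquad 0\le t\le1 .
$$
Taylor's formula gives
$$
\lambda_k=\int_0^1h_k(t)\,dt,\qquad D_{k,k+1}=\|v\|^2\int_0^1(1-2t)h_k(t)\,dt. \tag{24}
$$
The functions $h_k$ take values in $[\mu,L]$ and are uniformly Lipschitz. Their closure $\mathcal K$ in $C[0,1]$ is therefore compact.

Take $q=-1$ and $\lambda_0=\lambda_*$ in Lemma 1. By (8) and (24), we have $R_k=F(h_k)\|v\|^2$, where
$$
F(h)=\Big(\int_0^1(1-2t)h(t)\,dt-m(\bar h)\Big)-\frac{(\bar h-\lambda_*)^2}{L-\mu},\qquad\bar h=\int_0^1h(t)\,dt .
$$
Among measurable functions with values in $[\mu,L]$ and mean $\bar h$, the first integral has maximum $m(\bar h)$. Up to null sets, the only maximizer equals $L$ on an initial interval and $\mu$ afterwards.

Thus $F\le0$. Equality would require $\bar h=\lambda_*\in(\mu,L)$ and a jump in $h$, so $\max_{\mathcal K}F<0$. It follows that $R_k\le0$ still holds for all $k$ when $q$ is slightly larger than $-1$. Lemma 1(b) gives $\|v_k\|^2=\mathcal O(k^{-1-q})\to0$.

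From now on, regard $f$ as a member of $\mathcal F^{1,1}_L$, so that $\ell\le1$ on $[0,L]$. By (24), $|D_{k,k+1}|\le C\|v_{k+1}\|^3$. For $q=3/4$ we get
$$
R_k\le\big(C\|v_{k+1}\|-\tfrac34\big)\|v_{k+1}\|^2\le0
$$
for large $k$. By Lemma 1(b),
$$
E_k+\|x_k\|^2/k=\mathcal O(k^{-3/4}).
$$

Finally, take $q=1$. Then $R_k\le C\|v_{k+1}\|^3=\mathcal O(k^{-21/8})$, and Lemma 1(a) gives
$$
kV_{k+1}\le(k-1)V_k+Ck^{-5/4}.
$$
Summation yields $V_k\le C/k$, and (7) gives $f_k=\mathcal O(1/k)$.

(b) The failure of (23) is a strict inequality. We can therefore choose $\mu<\mu'<L'<L$ such that the exponent for $\mathcal S^{1,1}_{\mu',L'}$ is still below $-1$. Let $f$ and $(x_k)$ be given by the construction in Theorem 2(b) for this class, with $q<-1$.

The points $x_k$ are distinct and $\|x_k\|\to\infty$. By Lemma 3 and (22), for all large $j$ and all $k>j$,
$$
\|x_k-x_j\|^2\ge c\rho_j/j,
$$
and the right-hand side tends to infinity with $j$. Hence the points are separated by some distance $\Delta>0$.

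Following the use of mollification in [3], let $f_\eta$ be the convolution of $f$ with a smooth probability density supported in a ball of radius $\eta$ about the origin. Then $f_\eta\in\mathcal S^{1,1}_{\mu',L'}$, and each of its derivatives of order at least two is bounded. The vectors $z_k=\nabla f(x_k)-\nabla f_\eta(x_k)$ satisfy $\|z_k\|\le L\eta$.

Take a smooth $\varphi$ that equals $1$ near the origin and is supported in the ball of radius $\Delta/3$. Set
$$
\tilde f(x)=f_\eta(x)+\sum_{k\ge0}\varphi(x-x_k)\,\langle z_k,\,x-x_k\rangle .
$$
The summands have disjoint supports, and their Hessians are uniformly $\mathcal O(\eta)$. For small $\eta$, the function $\tilde f$ is therefore strongly convex, belongs to $\mathcal S^{1,1}_{\mu,L}$ and has the required regularity. Since $\nabla\tilde f(x_k)=\nabla f(x_k)$ for all $k$, it generates the same iterates, and $\tilde f(x_k)\to\infty$. ∎

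## 6 Conclusions

We have determined the order of the worst-case error of iteration (1) on smooth convex and smooth strongly convex functions, for every $\alpha_0>0$ and $r\ge2$. For the schedule of [6] on $\mathcal F^{1,1}_L$, the rate $\mathcal O(1/k)$ holds exactly when $\alpha_0L\le1$, and convergence holds exactly when $\alpha_0L<12$. A Lipschitz-continuous Hessian extends convergence exactly to $\alpha_0L\le9+4\sqrt5$.

The constants in our bounds are not optimized, and the lower bounds may become visible only after very many iterations. Their dimension is also large: it is at most $T+2$ in Theorem 2(a), and it depends on $\varepsilon$ in Theorem 2(b). We do not know the exact exponent in a prescribed small dimension, such as $n=1$ or $n=2$.
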